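# Error Floors in the Tracking of Band-Limited Parameters: The Exact Threshold and the Cost of Time-Invariant Gains

Claude

*Autonomous unpublished manuscript*

**Abstract—** The best possible tracking of a time-varying linear regression is studied as the measurement noise vanishes. The parameters are stationary Gaussian with a multiband spectrum. The regressors are stationary with a trivial remote past, and consecutive regressors need not be independent. We give a necessary and sufficient condition for the optimal smoothing error to tend to zero. Its strict form gives the same conclusion for prediction. The condition involves the regressors only through their distribution at one instant. For finite impulse response (FIR) channels with uncorrelated taps, the threshold is a total Doppler spread of one. This holds for inputs that are never zero and have no conditional atom heavier than 1/2, which includes equiprobable PSK and QAM data and colored Gaussian inputs. When $M$ taps share one band of width $B<1/M$, the optimal prediction error is $\sigma^{2(1-MB)+o(1)}$ in probability, where $\sigma^2$ is the noise variance. In contrast, take $M\ge2$ such taps and independent zero mean constant modulus data. All adaptation laws with time-invariant rational gains then obey one positive lower bound on the error, whatever their order and however small the noise.

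**Index Terms—** Adaptive filtering, fading channels, prediction theory, tracking, underspread channels.

## I. INTRODUCTION

Consider the regression
$$y_t=\varphi_t^*h_t+v_t,\tag{1}$$
in which the $M$ parameters $h_t$ vary with time and the regressors $\varphi_t$ are known. Ahlén, Lindbom and Sternad [1] analyzed the trackers
$$\varepsilon_t=y_t-\varphi_t^*\hat h_{t|t-1},\qquad \hat h_{t+1|t}=\mathcal M(q^{-1})\varphi_t\varepsilon_t,\tag{2}$$
where $\mathcal M$ is a causal rational matrix in the backward shift $q^{-1}$. This class contains LMS and its multistep variants. It was developed to approach Kalman performance at low cost [2].

The motivating application is a fading radio channel. There $\varphi_t$ holds the last $M$ data symbols, and $h_t$ is band-limited by the Doppler frequency. The analysis in [1] is exact for independent Gaussian regressors, and for two taps with white constant modulus data. Fast variations with colored FIR regressors were left open. Recent studies such as [3] and [4] also concern particular algorithms.

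Three questions lie behind this line of work. How fast may the parameters vary before no algorithm can follow them? How small can the error be below that limit? How much is lost by using constant gains? We address them for small noise, at every finite $M$.

The expected answer to the first question goes back to Kailath [5] and Bello [6]: a channel should be measurable when its delay-Doppler support has area less than one. This was proved by Kozek and Pfander [7] and by Pfander and Walnut [8]; see also [9]. Those proofs use a designed periodic sounding signal and the entire output. A tracker has only the past output, and its input is whatever data were sent. Data from a finite alphabet are not generic, and they contain arbitrarily long runs without excitation.

For one tap and constant modulus data, the second question is answered by the Kolmogorov–Szegő formula, as used by Lapidoth [10]. With several taps, the output given the data is not stationary, and that formula does not apply. We know of no earlier result that gives the threshold or the error exponent for several taps and discrete random data.

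Section III finds the threshold for general regressors. The main observation is that the channel variations invisible in the remote past take their values in a nonrandom subspace, by a zero-one law. Counting the zeros of one determinant then decides whether they exist. Section IV finds the error exponent for a common band. Section V shows that (2) has an error floor even when the optimal tracker has none.

Several tools are borrowed. The zero density theorem is due to Cartwright and Levinson [11], and the dimension is that of Murray and von Neumann [12]. The subspace condition has the form of Rado's theorem [13]. Appendix C uses the relation between information and estimation error [14]. The barrier in Appendix E is a constrained equilibrium potential of the kind studied in [15]. Section V uses a Bode integral argument, as in control over noisy channels [16].

## II. PRELIMINARIES

*Notation:* Integrals over frequency are taken with respect to $d\omega/2\pi$ on $(-\pi,\pi]$, and $|J|$ is the corresponding measure of a set $J$. The orthogonal projector onto $X$ is $\Pi_X$. The measurement $y_t$ has $n$ components.

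### A. Basic Assumptions

*Assumption 1:* The processes $h_t$, $v_t$ and $\varphi_t$ are mutually independent. The first two are stationary, zero mean and circular Gaussian. The noise is white with covariance $\sigma^2I$. The parameters have a spectral density $\Phi\not\equiv0$ and covariance $R_h=\int\Phi$.

*Assumption 2:* The frequency axis is divided into finitely many intervals $J_j$. Almost everywhere on $J_j$, the range of $\Phi(\omega)$ is a fixed subspace $E_j\subseteq\mathbb C^M$, possibly $\{0\}$.

*Assumption 3:* The regressors are stationary with finite variance. Their remote past $\bigcap_k\sigma(\varphi_t:t\le-k)$ contains only events of probability zero or one.

Assumption 2 covers flat, Jakes and multiband spectra, with different bands for different taps. Assumption 3 covers delay lines fed by independent data, by aperiodic irreducible finite Markov chains, or by purely nondeterministic Gaussian processes. It implies ergodicity.

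For a subspace $W\subseteq\mathbb C^M$, define
$$\Delta(W)=\sum_j|J_j|\dim(W\cap E_j),\qquad \rho(W)=\mathrm E\dim(\varphi_t^*W).\tag{3}$$
The first is the number of unknowns per sample in variations confined to $W$. The second is the mean number of equations per sample that these variations must satisfy. The *spread* is $\Delta=\Delta(\mathbb C^M)$. For uncorrelated taps, it is the sum of their bandwidths. Put
$$d=\Delta-\sup_W\,[\Delta(W)-\rho(W)].\tag{4}$$

### B. The Optimal Tracker

Let $P_k$ be the conditional covariance of $h_0$, given the regressors and the measurements $y_t$, $t\le-k$. The value $k=-\infty$ stands for smoothing with all measurements. No estimator using these data has a mean square error below $\mathrm E\operatorname{tr}P_k$.

Let $\mathcal H$ be the space of square integrable functions $x(\omega)$ with values in $E_j$ on $J_j$. For $x\in\mathcal H$, set
$$f_x(z)=\int e^{i\omega z}\Phi^{1/2}(\omega)x(\omega),\qquad C_tx=f_x(t).$$
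Then $\mathrm E\,h_th_s^*=C_tC_s^*$. Gaussian conditioning gives, for $a\in\mathbb C^M$,
$$a^*P_ka=\max\Big\{|a^*f_x(0)|^2:\ \|x\|^2+\sigma^{-2}\sum_{t\le-k}\|\varphi_t^*f_x(t)\|^2\le1\Big\}.\tag{5}$$
This is the usual formula for finitely many measurements. It passes to the limit because the constraint sets are nested and weakly compact. For the same reason,
$$P_k\downarrow C_0\Pi_{N_k}C_0^*\quad(\sigma\to0),\qquad N_k=\{x:\varphi_t^*f_x(t)=0\ \text{for all }t\le-k\}.\tag{6}$$
Thus $N_k$ consists of the variations that the measurements cannot see. Write $N=N_{-\infty}$.

### C. Dimension per Sample

Identify $x$ with its sequence of Fourier coefficients, so that $\mathcal H\subseteq\ell^2(\mathbb Z;\mathbb C^M)$. Operators on $\mathcal H$ are extended by zero, and $[Q]_t$ is the $M\times M$ diagonal block of $Q$ at time $t$.

A random subspace or operator is *stationary* if it is a measurable function of the data that shifts with them. For a stationary closed subspace, put
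$$\operatorname{Dim}X=\mathrm E\operatorname{tr}[\Pi_X]_0 .$$
This is additive over orthogonal sums. It vanishes only if $X=\{0\}$ almost surely, and $\operatorname{Dim}\mathcal H=\Delta$.

## III. THE TRACKING THRESHOLD

### A. General Regressors

*Lemma 1:* Under Assumptions 2 and 3, suppose that $\Delta(W)<\rho(W)$ for every $W\ne\{0\}$. Then almost surely $N_k=\{0\}$ for all $k$.

*Proof:* See Appendix A.

*Lemma 2:* Under Assumptions 2 and 3, $\operatorname{Dim}N=\Delta-d$.

*Proof:* See Appendix B.

*Theorem 1:* Let Assumptions 1–3 hold, and let $\sigma\to0$.

a) If $\Delta(W)<\rho(W)$ for every $W\neq\{0\}$, then $\mathrm E\operatorname{tr}P_k\to0$ for every horizon $k$.

b) The smoothing error $\mathrm E\operatorname{tr}P_{-\infty}$ tends to zero if and only if $\Delta(W)\le\rho(W)$ for every $W$. If $\Phi=c\,\Pi_{E_j}$ on every $J_j$, with one constant $c$, its limit is $c(\Delta-d)$.

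c) The innovations satisfy
$$\mathrm E\log\det(I+\sigma^{-2}\varphi_0^*P_1\varphi_0)=(d+o(1))\log\sigma^{-2}.\tag{7}$$

*Proof:* See Appendix C.

The quantities (3) are unchanged if the regressors are replaced by independent copies. For the threshold and for the exponent (7), the independence assumption therefore gives the exact answer, even on a delay line.

### B. FIR Systems

Let $n=1$ and $\varphi_t^*=(u_t,\dots,u_{t-M+1})$.

*Corollary 1:* Let Assumptions 1–3 hold. Suppose that each $E_j$ is spanned by coordinate vectors, as it is for uncorrelated taps. Suppose also that $u_t\ne0$ almost surely, and that the law of $u_t$ given the preceding $M-1$ inputs has no atom heavier than $1/2$. Then
$$\rho(W)\ge\Delta(W)/\Delta\quad\text{for all }W,\qquad d=\min(\Delta,1).\tag{8}$$
For $\Delta<1$, the optimal error tends to zero at every horizon. For $\Delta>1$, even smoothing has an error floor. For flat spectra of equal height, that floor is $(1-1/\Delta)\operatorname{tr}R_h$.

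*Proof:* Let $r=\dim W\ge1$, and take a basis of $W$ in echelon form. Each of the $r$ equations $\varphi_t^*w=0$ prescribes a different input sample as a function of older ones. Successive conditioning gives
$$\rho(W)\ge1-2^{-r}\ge r/(r+1).$$
If $W$ contains a coordinate vector, then $\rho(W)=1$. Otherwise, for $E_j\neq\{0\}$,
$$\dim(W\cap E_j)\le\min(r,\dim E_j-1)\le\frac r{r+1}\dim E_j .$$
In both cases $\rho(W)\ge\Delta(W)/\Delta$.

It follows that $\Delta(W)-\rho(W)\le\max(\Delta-1,0)$, with equality at $W=\{0\}$ or $W=\mathbb C^M$. For $\Delta<1$, the inequality of Theorem 1a) is strict because $\rho(W)>0$. Theorem 1 now gives the claims. ∎

*Example 1:* Take two uncorrelated taps with a common band of width $B$. Let $u_t=\pm1$ be independent, with probabilities $p$ and $1-p$. The line spanned by $(1,-1)$ is observed only when the symbol changes. By Theorem 1, the threshold is $B=2p(1-p)$. Any bias thus lowers the critical spread below one, and the constant $1/2$ in Corollary 1 cannot be raised.

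## IV. THE RATE OF DECAY

Relation (7) concerns only the observed direction of the error. To control all directions, we need a local form of Lemma 1.

*Lemma 3:* Let $n=1$, let Assumption 3 hold, and suppose that $\rho(W)\ge\dim W/M$ for all $W$. For each $0<b<1/M$ there is an $\epsilon>0$ with the following property. For every $R$, almost surely for all large $L$, there is no real $t_0$ with $|t_0|\le RL$ and no $\mathbb C^M$-valued function $g$, analytic on $|z-t_0|\le L$, such that
$$\|g(t_0)\|=1,\qquad \|g(z)\|\le e^{\pi b|\operatorname{Im}z|+\epsilon L},\qquad|\varphi_t^*g(t)|\le e^{-L}\tag{9}$$
for all points $z$ and all integers $t$ in that disc.

*Proof:* See Appendix D.

*Theorem 2:* Let $n=1$, let Assumptions 1 and 3 hold, and suppose that $\rho(W)\ge\dim W/M$ for all $W$. Let $\Phi$ be positive definite almost everywhere on $[-\pi B,\pi B]$ and zero elsewhere, with $0<MB<1$. Then, for every fixed $k\ge1$,
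$$\frac{\log\operatorname{tr}P_k}{\log\sigma^2}\to1-MB\quad\text{in probability as }\sigma\to0.\tag{10}$$
The upper bound $\operatorname{tr}P_k\le\sigma^{2(1-MB)-o(1)}$ holds almost surely.

*Proof:* See Appendix E.

By (8), every input in Corollary 1 satisfies the condition on $\rho$. Asymptotically, each decibel of noise reduction lowers the optimal prediction error by $1-MB$ decibels. This slope does not depend on the constellation, the input color or the shape of the Doppler spectrum.

## V. TIME-INVARIANT GAINS

We return to (2), started from a deterministic state. Put $\tilde h_t=h_t-\hat h_{t|t-1}$.

*Theorem 3:* Consider an FIR system with $M\ge2$ under Assumption 1, with any $\sigma\ge0$. Let the inputs be independent and identically distributed, with $\mathrm Eu_t=0$ and $|u_t|=1$. Let $A$ be a set of frequencies with $|A|=B>0$, and put
$$G=\exp\Big(\frac1B\int_A\log\lambda_{\min}(\Phi)\Big).$$
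Then every causal rational matrix $\mathcal M$ gives
$$\limsup_{t\to\infty}\mathrm E\|\tilde h_t\|^2\ge\frac{B^2G}{4eM}\,2^{-1/B}.\tag{11}$$

*Proof:* See Appendix F.

If $\Phi$ is nonsingular on a set of positive measure, then $A$ can be chosen so that $G>0$. These inputs also satisfy Corollary 1. For the spectra of Theorem 2, the optimal mean square error thus tends to zero, while (11) does not depend on $\sigma$. The loss from constant gains is unbounded, and no increase of the filter order prevents it.

*Example 2:* Take $M=2$, equiprobable PSK data, $\sigma=0$, and uncorrelated flat taps of bandwidth $B$ and total power one. The analysis in [1] is exact in this case. A stable, strictly causal scalar learning filter $\mathcal L$ with $\|\mathcal L\|_2<1$ gives the error
$$\frac{\int|1-\mathcal L|^2\operatorname{tr}\Phi}{1-\|\mathcal L\|_2^2}.$$
By Szegő's theorem, the infimum over $\mathcal L$ is the solution $\eta^2$ of $\int\log(1+\operatorname{tr}\Phi/\eta^2)=\log2$. This is $\eta^2=1/[B(2^{1/B}-1)]$. The exponential factor in (11) is therefore exact for two taps.

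## VI. CONCLUDING REMARKS

Under Corollary 1, ordinary data allow causal tracking without an error floor for every spread below one, and no estimator avoids a floor above one. For a common band, Theorem 2 gives the rate. Under the conditions of Theorem 3, no constant-gain law attains it.

Some questions remain open. Prediction exactly at the threshold is not decided by Theorem 1. Theorem 2 describes the typical error, and rare data patterns may give the mean error a different exponent. Finally, the floor (11) is very small for narrow bands, and we do not claim that it is sharp for $M>2$.

## APPENDIX A
## PROOF OF LEMMA 1

We prove a stronger statement, which is needed in Appendix B.

Split $f_x$ by frequency. Let $F_x(z)\in\mathcal E=\bigoplus_jE_j$ have the components $\int_{J_j}e^{i\omega z}\Phi^{1/2}x$. Then $f_x=SF_x$, where $S$ adds the components.

Fix $\epsilon\ge0$ and an integer $K>\epsilon$, and put $\theta_l=l/(K+1)$ for $l=1,\dots,K$. Let $\gamma_{t,l}\in\mathcal E$ be independent of each other and of the regressors. Each is uniform on the unit sphere with probability $\epsilon/K$, and zero otherwise.

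The joint process $(\varphi,\gamma)$ has a trivial remote past. Indeed, conditional expectations of products factor by independence, and reverse martingale convergence applies to each factor.

Let $\mathcal K$ be the linear space of all $x$ such that
$$\varphi_t^*f_x(t)=0,\qquad\gamma_{t,l}^*F_x(t+\theta_l)=0\quad(l=1,\dots,K)\tag{A.1}$$
for all sufficiently negative $t$.

*Claim:* If $\Delta(W)<\rho(W)+\epsilon$ for all $W\ne\{0\}$, then $\mathcal K=\{0\}$ almost surely.

Lemma 1 is the case $\epsilon=0$.

*Step 1: The values lie in nonrandom subspaces.* For real $z$, put $U(z)=\{F_x(z):x\in\mathcal K\}$.

The solutions of (A.1) for $t\le-k$ form the orthogonal complement of countably many measurable vectors. Their projector is therefore a measurable function of the data up to time $-k$, and so is the space of their values at $z$. These spaces increase to $U(z)$ as $k\to\infty$.

Hence $U(z)$ is measurable with respect to the remote past, and it is almost surely nonrandom. By stationarity, $U(z+1)=U(z)$ almost surely. We use these facts for all rational $z$ at once.

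Let $r=\max_z\dim U(z)$, and suppose that $r\ge1$. Choose $x_1,\dots,x_r\in\mathcal K$ so that the functions $F^i=F_{x_i}$ are linearly independent at some point.

The entire function $F^1\wedge\dots\wedge F^r$ has isolated zeros. Away from them, the $F^i(z)$ span $U(z)$. Dividing out each zero extends this span to a continuous family $V(z)$ of $r$-dimensional subspaces. By continuity, $U(z)\subseteq V(z)$ for all real $z$.

The family $V$ is determined by the values of $U$ at rational points. It is therefore nonrandom and has period one.

*Step 2: A determinant has few zeros.* Put $W=SV(0)$. For $x\in\mathcal K$, all Fourier coefficients $f_x(t)$ of the integrable function $\Phi^{1/2}x$ lie in $W$. Thus $\Phi^{1/2}x\in W$ almost everywhere. It follows that $W\ne\{0\}$ and that $F_x(z)\in\bigoplus_j(W\cap E_j)$.

Choose a basis in each summand, and write $F^1,\dots,F^r$ as columns in these coordinates. Some $r\times r$ minor $D(z)$ is not identically zero.

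Each row consists of Fourier transforms of integrable functions supported on one $J_j$, and $\dim(W\cap E_j)$ rows belong to $J_j$. So $D$ is the transform of an integrable function supported on an interval of length at most $2\pi\Delta(W)$.

We use the following consequence of the Cartwright–Levinson theorem [11, Lecture 17]. A nonzero Fourier transform of an integrable function supported on an interval of length $2\pi\beta$ has at most $\beta T+o(T)$ zeros in $[-T,0]$, counted with multiplicity. The zeros of $D$ thus have density at most $\Delta(W)$.

*Step 3: The same determinant has many zeros.* For every sufficiently negative integer $t$, the columns $F^i(t)$ lie in $V(0)\cap\ker(\varphi_t^*S)$. This space has dimension $r-\dim(\varphi_t^*W)$. Hence $D$ vanishes at $t$ to order at least $\dim(\varphi_t^*W)$.

Likewise, the columns $F^i(t+\theta_l)$ lie in $V(\theta_l)\cap\gamma_{t,l}^\perp$. When $\gamma_{t,l}\neq0$, this space almost surely has dimension $r-1$, so $D(t+\theta_l)=0$.

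Since $W$ is nonrandom, the ergodic theorem shows that these zeros have density $\rho(W)+\epsilon$. This contradicts Step 2. Hence $r=0$ and $\mathcal K=\{0\}$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

Let $0\le Q_{\mathcal T}\le I$ be a stationary family of operators, indexed by finite time intervals and increasing with $\mathcal T$. Put $q=\sup_{\mathcal T}\mathrm E\operatorname{tr}[Q_{\mathcal T}]_0$. Then
$$\frac1T\sum_{t=1}^T\mathrm E\operatorname{tr}[Q_{[1,T]}]_t\to q.\tag{B.1}$$
Indeed, term $t$ equals $\mathrm E\operatorname{tr}[Q_{[1-t,T-t]}]_0$. This is at most $q$, and it is close to $q$ when both $t$ and $T-t$ are large.

Let $X_t$ be a stationary family of finite-dimensional subspaces. Apply (B.1) to the projectors onto $\sum_{t\in\mathcal T}X_t$, whose traces are at most $\sum_{t\in\mathcal T}\dim X_t$. This gives
$$\operatorname{Dim}\overline{\textstyle\sum_tX_t}\le\mathrm E\dim X_0.\tag{B.2}$$

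For a subspace $W$, the space $\mathcal H_W=\{x:\Phi^{1/2}x\in W\text{ a.e.}\}$ has $\operatorname{Dim}\mathcal H_W=\Delta(W)$. The orthogonal complement of $N\cap\mathcal H_W$ in $\mathcal H_W$ is spanned by the ranges of $\Pi_{\mathcal H_W}C_t^*\varphi_t$. These have dimension at most $\dim(\varphi_t^*W)$. By (B.2),
$$\operatorname{Dim}N\ge\Delta(W)-\rho(W).$$
Hence $\operatorname{Dim}N\ge\Delta-d$.

Conversely, let $\epsilon>\Delta-d$. By the claim in Appendix A, no nonzero element of $N$ satisfies all the auxiliary equations in (A.1). Thus $N$ is spanned by the projections onto $N$ of the vectors that represent these equations. On average, at most $\epsilon$ of them are nonzero per time step. By (B.2), $\operatorname{Dim}N\le\epsilon$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

Since $P_k\le R_h$, the limit (6) also holds in expectation. Part a) then follows from Lemma 1.

If $C_0\Pi_N=0$ almost surely, stationarity gives $C_t\Pi_N=0$ for all $t$, so $N=\{0\}$. The smoothing floor therefore vanishes exactly when $\operatorname{Dim}N=0$. For flat spectra, $\mathrm E\operatorname{tr}C_0\Pi_NC_0^*=c\operatorname{Dim}N$. Part b) now follows from Lemma 2.

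For part c), put $s=\sigma^{-2}$ and $\ell_t=\varphi_t^*C_t$. Define
$$\Gamma_{\mathcal T}=\sum_{t\in\mathcal T}\ell_t^*\ell_t,\qquad Q_{\mathcal T}=I-(I+s\Gamma_{\mathcal T})^{-1}.$$
Let $\iota(s)$ be the left side of (7). Adding one measurement at a time gives
$$\log\det(I+s\Gamma_{[1,T]})=\sum_{t=1}^T\log\det\big(I+s\ell_t(I+s\Gamma_{[1,t-1]})^{-1}\ell_t^*\big).$$
By stationarity, the expectation of term $t$ decreases to $\iota(s)$. Hence $T^{-1}\mathrm E\log\det(I+s\Gamma_{[1,T]})\to\iota(s)$.

The derivative of the log determinant with respect to $\log s$ is $\operatorname{tr}Q_{[1,T]}$. We have $Q_{\mathcal T}\le s\Gamma_{\mathcal T}$, and $\ell_0$ has a finite mean square Hilbert–Schmidt norm. The diagonal blocks outside $[1,T]$ therefore contribute $o(T)$ to the expected trace.

By (B.1), $T^{-1}\mathrm E\operatorname{tr}Q_{[1,T]}\to q(s)$, and these averages are bounded by a constant times $s$. Dominated convergence gives
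$$\iota(s)=\int_0^sq(s')\,\frac{ds'}{s'}.$$

Finally, $Q_{\mathcal T}$ increases in both $s$ and $\mathcal T$, with joint limit $\Pi_{\mathcal H}-\Pi_N$. So $q(s)\uparrow\Delta-\operatorname{Dim}N=d$, which proves (7). ∎

## APPENDIX D
## PROOF OF LEMMA 3

The idea is that one function satisfying (9) generates a number of nearly invisible variations proportional to $L$.

Fix $b'$ with $b<b'<1/M$. Put $\beta=\pi(b'-b)$ and $\epsilon=\beta/16$. Choose $0<c<1/8$ with $c(\pi+\log(2/c))\le\beta/16$.

Let $\Pi$ be the projector of $\ell^2(\mathbb Z;\mathbb C^M)$ onto the band $[-\pi b',\pi b']$. Define the bounded stationary operator
$$\mathcal A=I-\Pi+\operatorname{diag}_t\frac{\varphi_t\varphi_t^*}{1+\|\varphi_t\|^2}.$$
Lemma 1, applied to a flat spectrum on this band, gives $\ker\mathcal A=\{0\}$. We can therefore fix $\delta>0$ with
$$\mathrm E\operatorname{tr}[\delta(\delta+\mathcal A)^{-1}]_0<c/4.$$
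By the ergodic theorem, almost surely for all large $L$,
$$\sum_{t\in\mathcal T}\operatorname{tr}[\delta(\delta+\mathcal A)^{-1}]_t<cL/2\tag{D.1}$$
for every interval $\mathcal T\subset[-(R+1)L,(R+1)L]$ with at most $L+3$ integers.

Suppose that (9) holds. For a scalar polynomial $p$ of degree at most $cL$, let $\|p\|$ be its maximum modulus on the disc. Put
$$G(z)=p(z)\,e^{-\beta(z-t_0)^2/L}\,g(z).$$
Take the rectangle with horizontal sides $\operatorname{Im}z=\pm L/4$ and with vertical sides at half-integers, at distances between $L/2$ and $L/2+1$ from $t_0$. On its boundary,
$$\|G(\zeta)\|e^{-\pi b'|\operatorname{Im}\zeta|}\le\|p\|e^{\epsilon L-3\beta L/16}=\|p\|e^{-\beta L/8}.\tag{D.2}$$
Let $x_t=G(t)$ at the integers inside the rectangle, and $x_t=0$ elsewhere. Below, $C$ denotes absolute constants.

*The sequence $x$ is nearly in band.* For $\pi b'\le\omega\le2\pi-\pi b'$, the residue theorem gives
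$$\sum_tx_te^{-i\omega t}=\oint\frac{G(\zeta)e^{-i\omega\zeta}}{1-e^{-2\pi i\zeta}}\,d\zeta .$$
On the contour, the factor multiplying $G$ is at most $Ce^{-\pi b'|\operatorname{Im}\zeta|}$. By (D.2) and (9),
$$\langle x,\mathcal Ax\rangle\le C\|p\|^2\big(L^2e^{-\beta L/4}+Le^{-2L}\big).\tag{D.3}$$

*The sequence $x$ is not too small.* The residue theorem also gives
$$G(z)=\sum_tx_t\frac{\sin\pi(z-t)}{\pi(z-t)}+\frac{\sin\pi z}{2\pi i}\oint\frac{G(\zeta)\,d\zeta}{(\zeta-z)\sin\pi\zeta}.$$
On the circle $|z-t_0|=cL$, it follows that
$$\|G(z)\|\le e^{\pi cL}\big(\|x\|+C\|p\|e^{-\beta L/8}\big).$$
Now average $\log\|G\|$ over this circle. The average of $\log\|g\|$ is nonnegative, by subharmonicity. The Gaussian factor contributes zero. Jensen's formula, applied to each root of $p$, shows that the average of $\log|p|$ is at least $\log\|p\|-cL\log(2/c)$. For large $L$, therefore,
$$\|x\|\ge\tfrac12\|p\|e^{-\beta L/16}.\tag{D.4}$$

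By (D.3) and (D.4), the sequences $x$ form a space of dimension greater than $cL$, on which $\langle x,\mathcal Ax\rangle\le\delta\|x\|^2$ for large $L$. Jensen's inequality gives $\langle x,\delta(\delta+\mathcal A)^{-1}x\rangle\ge1/2$ for each unit vector of this space. Summing over an orthonormal basis contradicts (D.1). ∎

## APPENDIX E
## PROOF OF THEOREM 2

Put $\Lambda=\log(1/\sigma)$. Fix $B<B'<b<1/M$, and let $\theta=\pi B'/b<\pi$. We write $z=\xi+i\nu$.

*Step 1: A barrier.* Let $c=\sin\theta/\pi$. For $\nu>0$, define
$$p(z)=\arccos(\cos\theta+c/z),\qquad0<\operatorname{Re}p<\pi,\quad\operatorname{Im}p>0.$$
Let $w$ be the imaginary part of a primitive of $p$, so that $\partial_\xi w=\operatorname{Im}p$ and $\partial_\nu w=\operatorname{Re}p$. The singularity of $p$ at zero is logarithmic, so $w$ is continuous up to the real axis. Extend it by $w(\bar z)=w(z)$.

Put $s_\pm=c/(1\mp\cos\theta)$. The real axis has three parts.

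- Outside $[-s_-,s_+]$, $p$ is real, so $w$ is constant on each ray. Normalize it to zero on the right ray.
- On $(0,s_+)$, $p=i\tau$ with $\xi=c/(\cosh\tau-\cos\theta)$. Here $w$ is harmonic across the axis, and it increases by $\int_0^\infty c\,d\tau/(\cosh\tau-\cos\theta)=1-\theta/\pi$.
- On $(-s_-,0)$, $p=\pi+i\tau$ with $-\xi=c/(\cosh\tau+\cos\theta)$. Here $w$ increases by $\int_0^\infty c\,d\tau/(\cosh\tau+\cos\theta)=\theta/\pi$.

Thus $-1\le w\le0$ on the real axis, and $w(0)=-(1-\theta/\pi)$. At infinity, $p=\theta-1/(\pi z)+O(z^{-2})$, so $w-\theta|\nu|$ is bounded.

For small $\eta>0$, let $\tilde w(z)$ be the average of $w(z+s)$ against a smooth probability density on $2\eta\le s\le4\eta$. It is harmonic off the two rays $(-\infty,-2\eta]$ and $[s_+-4\eta,\infty)$. On the right ray,
$$\tilde w\ge-\delta,\qquad\delta=\eta+|w(s_+-2\eta)|.$$
The first two derivatives of $\tilde w$ along the real axis are bounded, and $\partial_\nu\tilde w\le\pi$ for $\nu>0$. So, for every real $\xi_0$,
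$$\tilde w(z)\le\tilde w(\xi_0)+a(\xi-\xi_0)+\pi|\nu|+C(\xi-\xi_0)^2,\qquad|a|\le C,\tag{E.1}$$
where $a=\partial_\xi\tilde w(\xi_0)$ and $C$ depends only on $\theta$ and $\eta$.

*Step 2: The upper bound.* Let $x$ be feasible in (5). Then $\|f_x(z)\|\le C_0e^{\pi B|\nu|}$, where $C_0=1+\operatorname{tr}R_h$. Put
$$f(z)=\frac{f_x(z)}{C_0}\Big(\frac{\sin\lambda z}{\lambda z}\Big)^{\lceil\Lambda\rceil},\qquad\lambda=\frac{\pi(B'-B)}{\lceil\Lambda\rceil}.$$
For $\Lambda\ge1$, this function has the following properties.

- $\|f(z)\|\le e^{\pi B'|\nu|}$ everywhere.
- $|\varphi_t^*f(t)|\le e^{-\Lambda}$ for $t\le-k$.
- $\|f(\xi)\|\le e^{-2\Lambda}$ for real $|\xi|\ge R\Lambda$, where $R$ depends only on $B'-B$.

The function
$$\psi(z)=\log\|f(z)\|-\Lambda\tilde w(bz/\Lambda)$$
is bounded above and is subharmonic off the two rescaled rays. By the Phragmén–Lindelöf principle, its supremum equals its supremum on those rays. On the right ray, $\psi\le\delta\Lambda$. For real $|\xi|\ge R\Lambda$, $\psi<0$.

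Suppose that $\sup\psi>\delta\Lambda$. The supremum is then attained at a real point $t_0\in[-R\Lambda,-2\eta\Lambda/b]$. Since $\tilde w\ge-1$, we have $\|f(t_0)\|\ge e^{-(1-\delta)\Lambda}$.

Take $a$ from (E.1) at $\xi_0=bt_0/\Lambda$, and put
$$g(z)=f(z)e^{-ab(z-t_0)}/\|f(t_0)\|,\qquad L=\kappa\Lambda,$$
with a fixed $0<\kappa<\eta$. For large $\Lambda$, all integers in the disc $|z-t_0|\le L$ are at most $-k$. On that disc, $\psi(z)\le\psi(t_0)$ and (E.1) give
$$\|g(z)\|\le e^{\pi b|\nu|+C\kappa L},\qquad|\varphi_t^*g(t)|\le e^{-\delta\Lambda+CL}.$$
Choose $\kappa$ so small that $C\kappa\le\epsilon$ and $(C+1)\kappa\le\delta$, with $\epsilon$ from Lemma 3. Then $g$ satisfies (9), which is almost surely impossible for large $\Lambda$.

Hence $\psi(0)\le\delta\Lambda$, uniformly over feasible $x$. That is,
$$\|f_x(0)\|\le C_0\,e^{(\delta+w(4\eta))\Lambda}.$$
Let $\eta\to0$, $B'\downarrow B$ and $b\uparrow1/M$ along sequences. Then $\delta\to0$ and $\theta/\pi\to MB$. By (5), $\operatorname{tr}P_k\le\sigma^{2(1-MB)-o(1)}$ almost surely.

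*Step 3: The lower bound.* Put
$$Y_\sigma=\frac{\log(\sigma^2+\varphi_0^*P_1\varphi_0)}{\log\sigma^2}.$$
Here $d=MB$, so (7) gives $\mathrm EY_\sigma\to1-MB$. Step 2 gives $\liminf Y_\sigma\ge1-MB$ almost surely. Also,
$$Y_\sigma\ge-\log(1+\|\varphi_0\|^2\operatorname{tr}R_h)/(2\Lambda).$$
By dominated convergence, the negative part of $Y_\sigma-(1-MB)$ tends to zero in mean. Therefore $Y_\sigma\to1-MB$ in mean.

The term $\sigma^2$ in $Y_\sigma$ is negligible because $MB>0$. Since $\varphi_0^*P_1\varphi_0\le\|\varphi_0\|^2\operatorname{tr}P_k$ for $k\ge1$, relation (10) follows. ∎

## APPENDIX F
## PROOF OF THEOREM 3

Let $\eta^2$ be the left side of (11), which we may assume to be finite. Put $g_t=\varphi_t\varepsilon_t$, and number the taps from zero.

*Step 1: The gradient is partly unpredictable.* Let $\mathcal F_t$ be generated by the whole process $h$ and by $u_s,v_s$ for $s\le t$. Both $\tilde h_t$ and $w_t=\sum_{i\ge1}u_{t-i}\tilde h_{i,t}$ are $\mathcal F_{t-1}$-measurable, and
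$$\varepsilon_t=u_t\tilde h_{0,t}+w_t+v_t.$$
The innovations of the first two components of $g_t$, relative to $\mathcal F_{t-1}$, are
$$\xi_{0,t}=\bar u_t(w_t+v_t),\qquad\xi_{1,t}=\bar u_{t-1}(u_t\tilde h_{0,t}+v_t).$$
Consequently,
$$\mathrm E|\xi_{0,t}|^2+\mathrm E|\xi_{1,t}|^2\ge\mathrm E|\varepsilon_t|^2.\tag{F.1}$$

*Step 2: Passage to spectra.* All these sequences have bounded second moments. Choose a subsequence along which the time averages of all their correlations converge. The limits are the Fourier coefficients of a nonnegative matrix measure. Below, a spectrum means the density of its absolutely continuous part.

Let $\delta^2$ be the limiting power of $\varepsilon$. It is also the power of each component of $g$. By (F.1), one sequence $\xi=\xi_j$, with $j\in\{0,1\}$, has power $s^2\ge\delta^2/2$.

Clear the denominators in (2) and pass to the limit. For almost every $\omega$, the joint spectrum is then the covariance matrix of random variables $(h,\tilde h,g,\xi)$ that satisfy
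$$\tilde h=h-Hg,\qquad H=e^{-i\omega}\mathcal M(e^{-i\omega}).$$
If $\delta=0$, then $\eta^2\ge\operatorname{tr}R_h\ge BG$, and (11) holds. Assume that $\delta>0$.

The sequence $\xi$ is white and is uncorrelated with $h$ and with earlier values of $g$. Its cross-spectral measure with $g$ is absolutely continuous. Write its density as $s\,a(\omega)$. Then $a$ is causal, its component $a_j$ has constant term $s$, and $\int|a_j|^2\le\delta^2$.

Jensen's inequality for causal functions gives $\int\log|a_j|^2\ge\log(\delta^2/2)$. By concavity, the part of this integral outside $A$ is at most
$$(1-B)\log\frac{\delta^2}{1-B}\le(1-B)\log\delta^2+B.$$
Therefore
$$\frac1B\int_A\log|a_j|^2\ge\log\delta^2-\frac{\log2}B-1.\tag{F.2}$$

*Step 3: A bound at each frequency.* Let $\alpha$ and $\gamma$ be the traces of the spectra of $\tilde h$ and $g$. Correlation with $\xi$ gives $\|Ha\|^2\le\alpha$ and $\|a\|^2\le\gamma$. The smallest singular value of $H$ is thus at most $\sqrt\alpha/|a_j|$.

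Project $h=\tilde h+Hg$ onto the corresponding left singular vector. This gives
$$\sqrt{\lambda_{\min}(\Phi)}\le\sqrt\alpha+\frac{\sqrt{\alpha\gamma}}{|a_j|}\le\frac{2\sqrt{\alpha\gamma}}{|a_j|}.$$
The geometric means of $\alpha$ and $\gamma$ over $A$ are at most $\eta^2/B$ and $M\delta^2/B$. Together with (F.2), this yields
$$\frac{\eta^2}B\cdot\frac{M\delta^2}B\ge\frac G4\cdot\frac{\delta^2}e\,2^{-1/B},$$
which is (11). ∎
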